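\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1.\/} }
\numberwithin{equation}{section}

\begin{document}

\title{Dynamic scaling and its failure in removal-driven models of grain growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the von Neumann--Mullins law and Euler's formula do not force a mean-field model of 2D grain growth to become self-similar. The setting is Fradkov's kinetic equation with at most $M$ sides per grain, a switching parameter $\beta\geq0$, and general weights $w_s$ for selecting the grains that gain or lose a side. For every $\beta>0$ and all large $M$ we construct an open set of (very uneven) weights for which self-similar solutions exist but are all unstable. For generic initial data of finite area, the mean area then grows in proportion to $t$, up to bounded factors, while the distribution of sides and areas has no limit under any change of scale.

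When $\beta=0$, so that sides are only removed, dynamic scaling holds for all weights and all integrable data of finite area. In this case we also prove an exponential concentration estimate for the underlying system of $n$ grains. Under mild conditions on its initial state, the system stays close to the scaling limit throughout the optimal range $1\ll t\ll n$.

The proofs rest on an analysis of the internal clock of the system, which is subject to an amplifying delayed feedback in the first case and obeys a comparison principle in the second.
\end{abstract}

\section{Introduction}
\subsection{The kinetic equation}
In a planar grain boundary network, the area of a grain with $s$ sides changes at the rate $v_s=s-6$. When a grain vanishes its neighbors gain or lose sides, in such a way that the mean number of sides remains six. Mean-field theories replace these neighbors by grains drawn at random from the whole population. We study the following family of such theories.

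Fix $M\geq7$, $\beta\geq0$ and positive weights $w_s$, $s\in S=\{2,\dots,M\}$. Put $V=M-6$ and
\[
b_s=\beta w_s\one_{s<M},\qquad d_s=(1+\beta)w_s\one_{s>2},\qquad \lambda_s=b_s+d_s .
\]
The number density $f_s(x,t)$ of grains of class $s$ and area $x>0$ satisfies
\begin{equation}\label{eq:ke}
\partial_tf_s+v_s\partial_xf_s=\Gamma(t)(Jf)_s,\qquad
(Jf)_s=b_{s-1}f_{s-1}+d_{s+1}f_{s+1}-\lambda_sf_s,
\end{equation}
with $f_s(0,t)=0$ for $s\geq7$. Terms with an index outside $S$ are zero. We write
\[
N_s=\int_0^\infty f_s\,dx,\quad N=\sum_sN_s,\quad P=\sum_sv_sN_s,\quad A=\sum_s\int_0^\infty xf_s\,dx .
\]
Euler's formula reads $P=0$. It is preserved by the choice
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\cC(f)}{D(f)},\qquad \cC(f)=\sum_{s\leq5}v_s^2f_s(0,t),\qquad D(f)=\sum_s(d_s-b_s)N_s .
\end{equation}
Thus all changes of class are driven by removals at the origin. We call $\tau(t)=\int_0^t\Gamma$ the {\em internal clock}, and write $t(\tau)=\inf\{t\geq0:\tau(t)\geq\tau\}$ for its inverse.

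The weights $w_s=s$ give Fradkov's model \cite{Fradkov} in the form studied in \cite{HHNV,HLN}. There $\beta$ measures the frequency of neighbor switching. Free selection weights are used in \cite{KMP} to represent correlations between neighbors. We always assume
\begin{equation}\label{eq:standing}
\beta w_2<4\min_{s\geq7}w_s/v_s .
\end{equation}
If $\beta w_2/4<c'<\min_{s\geq7}w_s/v_s$, then $d_s-b_s>c'v_s$ for every $s$. Hence
\begin{equation}\label{eq:Dpos}
D(f)\geq cN(f)\quad\text{whenever } f\geq0 \text{ and } P(f)\geq0 .
\end{equation}
Here and below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The scaling hypothesis for grain growth}
A central purpose of these models is to account for normal grain growth, in which the statistics of the network become independent of time apart from a change of scale. This is Mullins' statistical self-similarity hypothesis \cite{Mullins}. We use a weak form of it. A solution {\em exhibits dynamic scaling\/} if, for some function $\ell(t)>0$, the law of $(s,x/\ell(t))$ under the probability measure $xf_s(x,t)\,dx/A$ converges weakly to a probability measure on $S\times(0,\infty)$. This is the law of the grain that covers a typical point. When $\ell(t)=t$ we denote it by $\rho_t$.

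For $w_s=s$ and $0<\beta<2$, wellposedness was proved by Henseler, Herrmann, Niethammer and Vel\'azquez \cite{HHNV}, who list self-similar scaling among the open questions. Herrmann, Lauren\c{c}ot and Niethammer \cite{HLN} then constructed self-similar solutions. Klobusicky and Menon \cite{KM} singled out the internal clock as the main obstacle in deriving such equations from particles. They controlled it for a one-species thinning process by means of a diminishing urn, and proposed to extend this approach to many species. A two-species model is treated on a bounded time interval in \cite{K2}, and a general class of particle models is developed in \cite{KMP}. None of these works decides whether solutions approach self-similar form.

More is known for other coarsening models. Finite mass implies dynamic scaling for Smoluchowski's equation with constant kernel \cite{MP} and for min-driven clustering \cite{MNP}. Scaling can fail in the Lifshitz--Slyozov--Wagner model, which never forgets the distribution of its largest particles \cite{NP}. Closer to the mechanism found here are the oscillations in coagulation equations with diagonal or nearly diagonal kernels \cite{HNV,LNV}. Beenakker \cite{Beenakker} reported, without proof, an absence of scaling in a different mean-field theory of soap froth.

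Our main result is that {\em dynamic scaling holds for all $M$, all weights and all data of finite area if and only if $\beta=0$.}

\subsection{Statement of results}
\subsubsection{Wellposedness}
Let $X=L^1((0,\infty),(1+x)dx)^S$, with norm $\|\cdot\|$, and let
\[
\cA=\{f\in X: f\geq0,\ f\neq0,\ P(f)=0\}.
\]
This is a Baire space. Given $\Gamma\geq0$ in $L^1_{\rm loc}$, equation \eqref{eq:ke} is linear and is solved by its Duhamel series. The solution describes a tagged grain whose class jumps up and down at rates $\Gamma b_s$ and $\Gamma d_s$, whose area changes at rate $v_s$, and which is killed at $x=0$. The outflows $|v_s|f_s(0,\cdot)$, $s\leq5$, are the densities of the killing time. A {\em solution\/} is a pair $(f,\Gamma)$ of this kind for which \eqref{eq:Gamma} holds almost everywhere. We need the following $L^1$ version of the results in \cite{HHNV,KMP}.

\begin{theorem}\label{thm:wp}
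Each $f^0\in\cA$ gives rise to a unique global solution. It remains in $\cA$ and conserves $A$. For each $T$, the map $f^0\mapsto(f,\Gamma)\in C([0,T],X)\times L^1(0,T)$ is continuous. Unless all grains are hexagons, $\tau(t)\to\infty$.
\end{theorem}
\begin{proof}
Let $\delta_T$ be the initial number of grains with $x\leq4T$. No grain enters the triangle $x\leq4(T-t)$, and only grains in this triangle vanish before time $T$. If $f,\tilde f$ solve the linear equation with rates $\Gamma,\tilde\Gamma$, their difference solves it with the source $(\Gamma-\tilde\Gamma)J\tilde f$. Thus, with norms in $L^1(0,T)$ and $T\leq1$,
\[
\|\cC(f)\|_{L^1}\leq4\delta_T,\qquad
\|\cC(f-\tilde f)\|_{L^1}\leq C\delta_T\|\Gamma-\tilde\Gamma\|_{L^1},
\]
and $\sup_{t\leq T}\|f-\tilde f\|\leq C\|\Gamma-\tilde\Gamma\|_{L^1}$. By \eqref{eq:Dpos}, for small $T$ the map $\Gamma\mapsto\cC(f)/D(f)$ is a contraction on the nonnegative part of a small ball, uniformly for data near $f^0$. This gives local existence, uniqueness and continuity. Moreover, $P'=\cC-\Gamma D=0$ and $A'=P=0$. Finally,
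\begin{equation}\label{eq:Nbounds}
N'\leq-\tfrac14\cC\leq-c\,\Gamma N,\qquad
A\leq(R+Vt)N(t)+\sum_s\int_R^\infty xf^0_s\,dx
\end{equation}
for every $R$. So $\Gamma$ is integrable up to any finite time of existence, $f$ has a limit in $\cA$ there, and the solution continues. If $\tau$ were bounded, a positive fraction of the grains with $s\geq7$ would never jump, and $A$ would be unbounded.
\end{proof}

\subsubsection{Failure of dynamic scaling}
A {\em profile\/} is an element $g^*\in\cA$ such that $(1+t)^{-2}g^*(x/(1+t))$ is a solution, with $\Gamma=\gamma^*/(1+t)$ for a constant $\gamma^*>0$.

\begin{theorem}\label{thm:fail}
For every $\beta>0$ there is $M_0$ such that, for each $M\geq M_0$, the following holds for all weights in a nonempty open subset of $(0,\infty)^S$.

(a) Profiles exist. Unless all grains are hexagons, the mean area $A/N(t)$ of a solution lies between two positive multiples of $1+t$.

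(b) Every profile has a neighborhood in $X$ for which the set of $f^0\in\cA$ such that $(1+t)^2f((1+t)\,\cdot,t)$ stays in that neighborhood is nowhere dense.

(c) The set of $f^0\in\cA$ whose solution exhibits dynamic scaling is meagre.
\end{theorem}

The usual histogram, the law of $(s,xN/A)$ under $f/N$, also fails to converge for generic data. Indeed, by (a) and the bound $x(t)\leq x(0)+Vt$, the variable $xN/A$ is uniformly integrable. Convergence of the histogram would therefore imply dynamic scaling.

Here is the idea. The weights are chosen so that most grains are tiny hexagons. Occasionally one becomes an $M$-gon and grows at speed $V$. It later becomes a pentagon and shrinks at speed one. The removals near time $t$ therefore echo the motion of the clock near time $t/V$. As $V\to\infty$, a relative perturbation of the form $t^z$ is returned with the gain
\begin{equation}\label{eq:m}
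m(z)=\frac2{1-z}-(1+z)\frac{\pi z}{\sin\pi z}.
\end{equation}
Since $m(z)=1+z+(2-\pi^2/6)z^2+O(z^3)$, we have
\begin{equation}\label{eq:gain}
|m(i\omega)|^2=1+\Big(\frac{\pi^2}3-3\Big)\omega^2+O(\omega^4).
\end{equation}
Because $\pi>3$, slow oscillations in $\log t$ are amplified.

The theorem has clear limits. Its weights are far from $w_s=s$, and nothing here decides that case when $\beta>0$. We do not estimate $M_0$ or identify the long-time behavior of generic solutions. Genericity refers to $\cA$, and we do not prove (c) within the class of compactly supported data.

\subsubsection{Dynamic scaling for pure thinning}
When $\beta=0$, each removal thins the sides of the remaining grains. This is a many-species analogue of the process in \cite{KM}. Data consisting of hexagons are stationary. For all other data we may assume $N_M(0)>0$, after decreasing $M$ if necessary.

\begin{theorem}\label{thm:scale}
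Let $\beta=0$ and let the weights be arbitrary. There is a probability measure $\rho_*$ on $S\times(0,\infty)$, given by \eqref{eq:rhostar}, such that $\rho_t\to\rho_*$ weakly for every $f^0\in\cA$ with $N_M(0)>0$. If $w_s=s$, then $t^{6/7}N(t)$ converges to a positive constant.
\end{theorem}

Thus the failure in Theorem~\ref{thm:fail} is not caused merely by the tails allowed in $X$. The exponent $6/7$ is anomalous: grains of size $t$ cover the plane, but they are outnumbered by small hexagons.

\subsubsection{Concentration for the particle system}
Still with $\beta=0$, consider $n$ grains with $\sum_i(s_i-6)=0$, whose areas change at the rates $s_i-6$. Grains are deleted when they reach area zero. Sides are then removed, instantly and one at a time, until Euler's formula holds again. Each side is taken from a surviving grain with $s\geq3$, chosen with probability proportional to $w_s$.

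Fix a deterministic initial state for each $n$. We assume that the total area is $n$, that the empirical distributions of the areas are uniformly integrable, and that the fraction of $M$-gons is bounded below. Let $\rho^n_t$ be the empirical version of $\rho_t$, and let $d$ be the bounded Lipschitz metric.

\begin{theorem}\label{thm:conc}
Let $\beta=0$, with initial states as above.

(a) For every $\veps>0$ there are $t_\veps,K_\veps,\kappa_\veps>0$ such that, for all $n$ and $T\geq t_\veps$,
\[
\prob\Big(\sup_{t_\veps\leq t\leq T}d(\rho^n_t,\rho_*)>\veps\Big)\leq K_\veps e^{-\kappa_\veps n/T}.
\]

(b) By time $n$ all surviving grains are hexagons. If $w_s=s$, their number $H_n$ satisfies
\[
\frac{H_n}{B_6B_7^{-6/7}\,n^{1/7}}\longrightarrow \mathsf{E}^{6/7}\quad\text{in law},\qquad B_j=\frac1n\sum_i\binom{s_i(0)}j,
\]
where $\mathsf{E}$ is a standard exponential variable.
\end{theorem}

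By Theorem~\ref{thm:scale} and (a), the particle system and the kinetic equation agree throughout $1\ll t\ll n$. By (b), this range cannot be enlarged.

\subsubsection{Outline of the paper}
Section~\ref{sec:strong} shows that for $\beta>0$ and positive data, dynamic scaling implies convergence in $X$ to a profile. Section~\ref{sec:criterion} gives a spectral condition under which such convergence is exceptional. Section~\ref{sec:example} verifies the condition and proves Theorem~\ref{thm:fail}. Theorems~\ref{thm:scale} and~\ref{thm:conc} are proved in Sections~\ref{sec:thin} and~\ref{sec:conc}, which are independent of Sections~\ref{sec:strong}--\ref{sec:example}.

\section{From dynamic scaling to strong convergence}\label{sec:strong}
In Sections~\ref{sec:strong}--\ref{sec:example} we assume $\beta>0$.

\subsection{Self-similar variables}
Put $\sigma=\log(1+t)$, $\xi=x/(1+t)$, $g=(1+t)^2f$ and $\gamma=(1+t)\Gamma$. Then
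\begin{equation}\label{eq:ss}
\partial_\sigma g=\cB g+\gamma Jg,\qquad \gamma D(g)=\cC(g),\qquad \cB_sg_s=\partial_\xi\big((\xi-v_s)g_s\big)+g_s .
\end{equation}
A grain now moves according to $\dot\xi=v_s-\xi$, and its mass grows like $e^\sigma$. With the notation $\langle\varphi,g\rangle=\sum_s\int\varphi_sg_s$,
\begin{equation}\label{eq:weak}
\langle\varphi,\cB g\rangle=\langle(v-\xi)\varphi'+\varphi,g\rangle-\sum_{s\leq5}|v_s|\varphi_s(0)g_s(0).
\end{equation}
Profiles are the stationary solutions of \eqref{eq:ss}. Since $x(t)\leq x(0)+Vt$, the area carried by $\{\xi>V+\veps\}$ tends to zero. Hence profiles, and limits of $g$, are supported in $[0,V]$.

\begin{lemma}\label{lem:linear}
Unless all grains are hexagons, $c\leq(1+t)N(f(t))\leq C$.
\end{lemma}
\begin{proof}
The lower bound is contained in \eqref{eq:Nbounds}. By Euler's formula, at least a fixed fraction of the grains have $s\geq6$ at any internal time $k$. Each of these has probability at least $c$ of keeping $s\geq6$ during $[k,k+1]$ and $s\geq7$ during $[k+1,k+2]$. So $t(k+2)-t(k+1)\leq CA/N(t(k))$. By \eqref{eq:Nbounds}, $1/N(t(k))$ increases by at least a fixed factor larger than one at each step. Summation gives $t(k+2)\leq C+C/N(t(k))$, which implies the upper bound.
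\end{proof}

The next lemma is proved in \cite{HLN}, by a different method, for $w_s=s$ and $\beta<2$.

\begin{lemma}\label{lem:exist}
A profile exists.
\end{lemma}
\begin{proof}
For $\gamma>\gamma_0=1/\min_{s\geq6}\lambda_s$ define positive operators on $L^1(0,V)$ and $L^1(0,V)^S$ by
\[
R_s=\gamma\int_0^\infty e^{-\gamma\lambda_su}e^{u\cB_s}\,du,\qquad (K_\gamma g)_s=R_s(b_{s-1}g_{s-1}+d_{s+1}g_{s+1}).
\]
For $s\leq5$ the integrand vanishes when $u>\log(1+V)$. These operators are norm continuous in $\gamma$. The image under $R_s$ of a unit mass at $\xi_0\neq v_s$ has a density bounded by $C/|\xi-v_s|$, which depends continuously on $\xi_0$ in $L^1$. Thus $R_s\one_{|\xi-v_s|\geq\delta}$ is compact, while $\one_{|\xi-v_s|<\delta}R_{s\pm1}$ has norm $O(\delta)$. It follows that $K_\gamma^2$ is compact. So the spectral radius $r(\gamma)$ of $K_\gamma$ is continuous. When it is positive, it has an eigenvector $g\geq0$ by the Krein--Rutman theorem.

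For $s\geq6$, $R_s$ multiplies mass by $\gamma/(\gamma\lambda_s-1)$. Considering two adjacent such classes, we see that $r\to\infty$ as $\gamma\downarrow\gamma_0$. On the other hand, if $r\geq1$, then $\cB g+\gamma Jg\geq0$. Testing with $\varphi=\xi$ gives $P\geq0$, and testing with $\varphi_s=s$ gives $\gamma D\leq MN$. By \eqref{eq:Dpos}, $r<1$ for large $\gamma$. Hence $r(\gamma^*)=1$ for some $\gamma^*$, and then $\cB g+\gamma^*Jg=0$. The tests $\varphi=\xi$ and $\varphi=v$ yield $P=0$ and $\gamma^*D=\cC$.
\end{proof}

\subsection{Regularization by the jumps}
\begin{proposition}\label{prop:strong}
Assume $f^0_s>0$ a.e.\ for every $s$. If the solution exhibits dynamic scaling, then $g(\sigma)$ converges in $X$ to a profile.
\end{proposition}
\begin{proof}
{\em 1.\/} We first identify the scale. Let $\phi(y)=y/(1+y)$. We may replace $\ell(t)$ by the scale for which $\phi(x/\ell)$ has area-weighted mean $1/2$, since the ratio of the two scales has a positive limit. Differentiating this normalization gives
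\[
\ell'=\frac{\E\big[v_s(\phi(y)/y+\phi'(y))\big]}{\E[y\phi'(y)]},\qquad y=x/\ell,
\]
with area-weighted expectations. Both integrands are bounded and continuous. So $\ell'$, and hence $\ell/t$, converges. The limit is positive, because by Lemma~\ref{lem:linear} the grains smaller than $\veps t$ carry area $O(\veps)$. Thus $g(\sigma)$ converges vaguely on $S\times(0,\infty)$ to a measure $\nu$ with $\langle\xi,\nu\rangle=A$.

\step2 No nonzero positive measure $\mu$ on $(0,\infty)$ with finite first moment solves $((\xi-a)\mu)'+\mu=0$, whatever the constant $a$. Indeed, $\mu$ would be a multiple of $(\xi-a)^{-2}$ on each side of $a$, and $\delta_a$ is not a solution. Thus $\cB\nu\neq0$. Also $J\nu\neq0$: otherwise all $\nu_s$ are proportional to one measure $\mu$, and the sum of \eqref{eq:ss} over $s$ gives an equation of this form in the limit.

Choose $\varphi\in C_c^1$ with $\langle\varphi,J\nu\rangle\neq0$ and integrate \eqref{eq:ss} against it. We find a constant $\gamma^*$ such that
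\begin{equation}\label{eq:clock}
\int_\sigma^{\sigma+u}\gamma\longrightarrow\gamma^*u\qquad(\sigma\to\infty)
\end{equation}
for every $u$. Then $\cB\nu+\gamma^*J\nu=0$. Therefore $\gamma^*>0$, and $\nu_s\neq0$ for every $s$.

\step3 We show that no mass collects at $\xi=0$. For large $\sigma$, each $N_s(g)$ lies between positive constants. For $s\geq6$ it follows that $(\log N_s)'\geq1-\gamma\lambda_s+c\gamma$, and so
\begin{equation}\label{eq:gap}
\gamma^*\lambda_s>1,\qquad s\geq6.
\end{equation}
A grain with $\xi<\veps$ and $s\geq7$ has jumped within the last $2\veps$ units of time. One with $s\leq5$ will jump or vanish within the next $\veps$ units. The total flux of jumps and removals is at most $C\gamma$, so these grains have mass at most $C\veps+o(1)$. A hexagon with $\xi<\veps$ has either kept its class for a time $R$, or acquired it within that time at a size below $\veps e^R$. By \eqref{eq:gap}, such hexagons have mass at most $Ce^{-cR}+C_R\veps+o(1)$. Hence $\nu$ is finite and $g(\sigma)\to\nu$ against all bounded continuous functions.

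\step4 Fix $R>\log(1+V)$. A path on $[\sigma-R,\sigma]$ is specified by its initial state $(s_0,\xi_0)$, its jump times $\sigma+u_1<\dots<\sigma+u_k$, and its successive classes $s_1,\dots,s_k$. It has weight
\begin{equation}\label{eq:weight}
\exp\Big(R-\int\gamma\lambda\Big)\,g_{s_0}(\xi_0,\sigma-R)\,d\xi_0\prod_{i=1}^kJ_{s_is_{i-1}}\gamma(\sigma+u_i)\,du_i
\end{equation}
and final size
\begin{equation}\label{eq:final}
\xi=(\xi_0-v_{s_0})e^{-R}+\sum_{i=1}^k(s_{i-1}-s_i)e^{u_i}+v_{s_k}.
\end{equation}
Let $\Theta_R$ be the measure \eqref{eq:weight} with $(\nu,\gamma^*)$ in place of $(g,\gamma)$, restricted to surviving paths. The surviving paths form an open set whose boundary is null for the limiting weight. So the final state has distribution $\nu$ under $\Theta_R$. A sojourn in a class $s\leq5$ lasts at most $\log(1+V)$. Together with \eqref{eq:gap}, this shows that for each $k_0$
\begin{equation}\label{eq:many}
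\Theta_R(k\leq k_0)\leq C_{k_0}(1+R)^{k_0}e^{-cR}.
\end{equation}

We now use a splitting argument in the manner of Doeblin. Suppose $\gamma\geq\alpha>0$ a.e.\ on $[\sigma-R,\sigma]$, and mark each jump independently with probability $\alpha/\gamma$. If the first marked jump is the $j$th, the factors $\gamma(\sigma+u_i)$ in \eqref{eq:weight} become $\gamma-\alpha$ for $i<j$ and $\alpha$ for $i=j$. Use \eqref{eq:final} to change variables from $u_j$ to $\xi$. The survivors with a marked jump then have a density $\alpha\Lambda_{\sigma,\alpha}(s,\xi)\leq g_s(\xi,\sigma)$, where $\Lambda_{\sigma,\alpha}$ is a sum of integrals over $\xi_0$ and $(u_i)_{i\neq j}$.

In these integrals the measures are positive and converge weakly, by \eqref{eq:clock} and step 3. The exponential factor converges uniformly. The rest of the integrand is a continuous Jacobian times the indicator of an open set, so it is lower semicontinuous in all variables, including $\xi$. Therefore, along values $(\sigma,\alpha')$ for which the marking is possible,
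\begin{equation}\label{eq:lsc}
\liminf_{\sigma\to\infty,\ \alpha'\to\alpha,\ \xi'\to\xi}\Lambda_{\sigma,\alpha'}(s,\xi')\geq\Lambda_\alpha(s,\xi),\qquad\alpha\geq0.
\end{equation}
Here $\Lambda_\alpha$ is a density for the final state under the measure
\[
\alpha^{-1}\big(1-(1-\alpha/\gamma^*)^k\big)\,\Theta_R,
\]
which is read as $(k/\gamma^*)\Theta_R$ when $\alpha=0$.

\step5 We claim that $\gamma$ is eventually bounded below. Pentagons that do not jump give, for large $\sigma$ and a.e.\ $\xi\in(0,V)$,
\[
\gamma(\sigma+\log(1+\xi))\geq c_1\,g_5(\xi,\sigma),
\]
with a fixed $c_1>0$. By \eqref{eq:many} and $\nu_5\neq0$, the integral of $\Lambda_0(5,\cdot)$ tends to infinity with $R$. Choose $R$ and $\xi_1\in(0,V)$ with $\Lambda_0(5,\xi_1)>1/c_1$. By \eqref{eq:lsc}, there are $\sigma_0$, $\alpha_0>0$ and an open interval $I\ni\log(1+\xi_1)$ with the following property. If $\sigma\geq\sigma_0$, $\alpha\leq\alpha_0$ and $\gamma\geq\alpha$ a.e.\ on $[\sigma-R,\sigma]$, then $\gamma\geq\alpha$ a.e.\ on $\sigma+I$.

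By induction, it is now enough to bound $\Gamma$ below on compact subsets of $(0,\infty)$. The initial pentagons give $\Gamma>0$ a.e. The initial hexagons that jump once then give
\[
\Gamma(t)\geq c_T\int_0^t\Gamma(r)f^0_6(t-r)\,dr\quad\text{for a.e. } t\in(0,T).
\]
The right side is positive and lower semicontinuous. This proves the claim.

\step6 We may now use \eqref{eq:lsc} with a fixed $\alpha>0$ and any $R$. It gives $(\alpha\Lambda_\alpha-g(\sigma))_+\to0$ in $L^1$. We have $\alpha\Lambda_\alpha\leq\nu$, and by \eqref{eq:many} the mass of the difference tends to zero as $R\to\infty$. Since $N(g)\to N(\nu)$, the measure $\nu$ has a density and $g\to\nu$ in $L^1$. The first moments agree, so the convergence holds in $X$. By Theorem~\ref{thm:wp} and \eqref{eq:clock}, $\nu$ is a profile.
\end{proof}

\section{A criterion for instability}\label{sec:criterion}
Fix a profile $g^*$ and put $\cL=\cB+\gamma^*J$. Let $(s_\sigma,\xi_\sigma)$ be the tagged grain with constant rate $\gamma^*$, and let $\zeta$ be its lifetime. Then $e^{\sigma\cL}$ is $e^\sigma$ times the killed transition operator. Define
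\begin{equation}\label{eq:chi}
\Psi_z(s,\xi)=\E_{s,\xi}\int_0^\zeta e^{(1-z)\sigma}v_{s_\sigma}\,d\sigma,\qquad
\chi(z)=\langle\Psi_z,\gamma^*Jg^*\rangle .
\end{equation}
Thus $\langle\Psi_z,h\rangle$ is the Laplace transform of $P(e^{\sigma\cL}h)$. A zero of $\chi$ corresponds to a perturbation $e^{z\sigma}$ of $\gamma$ that respects Euler's formula to first order.

We call $g^*$ {\em unstable\/} if there are $\mu_0\in(0,1)$ and $z_0$, with $\re z_0>\mu_0$, such that
\begin{itemize}
\item[(U1)] $\prob_{s,\xi}(\zeta>\sigma)\leq Ce^{-(1-\mu_0)\sigma}$ for all $s$ and all $\xi\leq M$;
\item[(U2)] $\chi(z_0)=0$;
\item[(U3)] $\Psi_{z_0}(5,\cdot)$ is not a.e.\ constant on $(V,M)$.
\end{itemize}
The last condition will let us excite the growing mode at an arbitrarily late time.

\begin{proposition}\label{prop:criterion}
If $g^*$ is unstable, there is $\veps>0$ such that for every $\sigma_1\geq0$ the set
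\[
F=\{f^0\in\cA:\ \|g(\sigma)-g^*\|\leq\veps\text{ for all }\sigma\geq\sigma_1\}
\]
is closed and nowhere dense.
\end{proposition}
\begin{proof}
{\em 1.\/} We have $\xi_\sigma\leq V+\xi_0e^{-\sigma}$. So a grain lies in $\{\xi\leq M\}$ from time $\log(1+\xi_0)$ on, and (U1) implies $\|e^{\sigma\cL}h\|\leq Ce^{\mu_0\sigma}\|h\|$. The outflow during a unit of time is bounded by a multiple of the mass present at its start. Hence, for $\mu>\mu_0$,
\begin{equation}\label{eq:trace}
\int_0^\infty e^{-\mu\sigma}|\cC(e^{\sigma\cL}h)|\,d\sigma\leq C_\mu\|h\| .
\end{equation}
Define the kernel
\[
k(\sigma)=\frac{(\cC-\gamma^*D)(e^{\sigma\cL}Jg^*)}{D(g^*)} .
\]
Its Laplace transform $\hat k$ is analytic for $\re z>\mu_0$ and tends to zero as $\re z\to\infty$. We may therefore fix $\mu\in(\mu_0,\re z_0)$ so that $\hat k\neq1$ on the line $\re z=\mu$. By Wiener's lemma, $\delta_0-e^{-\mu\sigma}k$ has a convolution inverse among the finite measures on $\R$. Writing $|\eta|_\mu=\int_0^\infty e^{-\mu\sigma}|\eta|\,d\sigma$, we obtain
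\begin{equation}\label{eq:wiener}
|\eta|_\mu\leq C|\eta-k*\eta|_\mu\quad\text{whenever }|\eta|_\mu<\infty .
\end{equation}

\step2 Let $g,\tilde g$ be two solutions that stay within $\veps$ of $g^*$ for all $\sigma\geq0$. In this step $o(1)$ refers to $\veps\to0$. By Theorem~\ref{thm:wp}, $\gamma-\gamma^*$ and $\tilde\gamma-\gamma^*$ are $o(1)$ in $L^1(j,j+1)$, uniformly in $j$. The differences $h=\tilde g-g$ and $\eta=\tilde\gamma-\gamma$ satisfy
\begin{align*}
\partial_\sigma h&=\cL h+\eta Jg^*+r, & r&=(\gamma-\gamma^*)Jh+\eta J(\tilde g-g^*),\\
D(g^*)\eta&=(\cC-\gamma^*D)(h)-r', & r'&=(\gamma-\gamma^*)D(h)+\eta D(\tilde g-g^*).
\end{align*}
Since $\mu>0$, the quantity
\[
W=|\eta|_\mu+\sum_{j\geq0}e^{-\mu j}\sup_{[j,j+1]}\|h\|
\]
is finite. Moreover $\big|\,\|r\|\,\big|_\mu+|r'|_\mu\leq o(1)W$. Insert Duhamel's formula for $h$ into the equation for $\eta$ and use \eqref{eq:trace}. This gives
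\[
|\eta-k*\eta|_\mu\leq C\|h(0)\|+o(1)W .
\]
By \eqref{eq:wiener} and Duhamel's formula again, $W\leq C\|h(0)\|$ when $\veps$ is small.

Now take the Laplace transform of the identity $P(h(\sigma))=0$ at $z_0$:
\[
0=\langle\Psi_{z_0},h(0)\rangle+\hat\eta(z_0)\chi(z_0)/\gamma^*+\langle\Psi_{z_0},\hat r(z_0)\rangle .
\]
By (U2), $|\langle\Psi_{z_0},h(0)\rangle|\leq o(1)\|h(0)\|$. By (U3), there is a real continuous function $h^*$, compactly supported in $\{5\}\times(V,M)$, with zero integral and $\langle\Psi_{z_0},h^*\rangle\neq0$. Fix $\veps$ so small that the last estimate prevents $h(0)$ from being a nonzero multiple of $h^*$.

\step3 The set $F$ is closed by Theorem~\ref{thm:wp}. Suppose it has an interior point $f^0$. By density, we may take $f^0$ continuous and strictly positive on $(0,\infty)$. Let $(f,\Gamma)$ be its solution, and put $1+t_1=e^{\sigma_1}$.

With this $\Gamma$, solve the linear system \eqref{eq:ke} on the whole line backward from the value $(1+t_1)^{-2}h^*(x/(1+t_1))$ at time $t_1$. The solution $\psi$ is continuous. Since no velocity exceeds $V$, it is compactly supported in $\{x>V(1+t)\}$ for $0\leq t\leq t_1$. Its class integrals solve a homogeneous linear ODE and vanish at $t_1$, so they vanish throughout. Adding $\delta\psi$ to $f$ therefore changes none of $\cC$, $D$ and $P$.

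For small $\delta\neq0$, the datum $f^0+\delta\psi(0)$ belongs to $F$, and its solution on $[0,t_1]$ is $f+\delta\psi$. At time $\sigma_1$ the two rescaled solutions differ by exactly $\delta h^*$. This contradicts step 2, applied from time $\sigma_1$.
\end{proof}

\section{Weights for which every profile is unstable}\label{sec:example}
\subsection{Reduction to three classes}
Let $\vartheta=(1+\beta)/\beta$. For $6\leq s\leq M$, the probability that the class of a grain reaches $M$ before $6$ is
\[
p_s=\frac{\vartheta^{s-6}-1}{\vartheta^V-1},
\]
whatever the weights. Put
\[
q=\frac{p_7}{\vartheta-p_7},\qquad\bar w_6=\frac{1+q}{1+\beta},\qquad\bar w_M=\frac2{(1+\beta)(1-p_{M-1})}.
\]
The number $q$ is exponentially small in $V$. For fixed $M$, we consider weights such that
\begin{equation}\label{eq:limit}
w_s\to0\ \ (s\leq5),\qquad w_6\to\bar w_6,\qquad w_s\to\infty\ \ (6<s<M),\qquad w_M\to\bar w_M .
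\end{equation}
Condition \eqref{eq:standing} eventually holds. The time spent in the classes $6<s<M$ tends to zero. What remains is the {\em reduced chain\/} on $\{5,6,M\}$, in which $5$ is absorbing and the rates are
\[
6\to5:\ 1+q,\qquad 6\to M:\ q,\qquad M\to6:\ 2 .
\]
On $\{6,M\}$ its forward generator has the positive eigenvector $(1/q,1)$, with eigenvalue $-1$. We write $\bar\E$ for expectations for a grain driven by this chain.

\begin{lemma}\label{lem:reduce}
Take a sequence of weights satisfying \eqref{eq:limit}, and any profile $g^*$ for each. Along a subsequence, and after multiplication by constants, the profiles converge weakly to a measure $\nu$ on $\{5,6,M\}\times[0,V]$ with $\nu_M([0,V])=1$. With $G_s(\xi)=\nu_s((\xi,V])$ and $j=G_M-qG_6$, we have on $(0,V)$
\begin{equation}\label{eq:nu}
(V-\xi)\nu_M=j,\qquad\xi\nu_6=2j,\qquad(1+\xi)^2\nu_5=(1+q)\Big(G_6+2\int_\xi^Vj\Big),
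\end{equation}
and $G_M(0)=1$. For each $\mu_0\in(0,1)$, (U1) eventually holds. Locally uniformly in $\re z>0$, the functions $\chi$ converge to
\begin{equation}\label{eq:chibar}
\bar\chi(z)=\int_0^Vj(\xi)\big(\bar\E_{M,\xi}e^{-z\zeta}-2\bar\E_{6,\xi}e^{-z\zeta}\big)d\xi-\int_0^V(1+\xi)^{1-z}\nu_5(\xi)\,d\xi ,
\end{equation}
and $\Psi_z(5,\xi)\to-\int_0^\xi(1+y)^{-z}dy$ uniformly for $\xi\leq M$.
\end{lemma}
\begin{proof}
{\em 1.\/} First normalize $N(g^*)=1$. By Euler's formula $\sum_{s\geq6}N_s\geq c$, and so $D\geq c\sum_sw_sN_s\geq c$. Testing the stationary equation with $\varphi=1$ gives $\gamma^*D=\cC\leq4$. Hence $\gamma^*$ and $\|\gamma^*Jg^*\|_{L^1}$ are bounded. The equation for $N_6$ gives $\gamma^*\lambda_6\geq1$. It follows that $N_s\to0$ for $6<s<M$. For $s\leq5$ the densities are uniformly bounded, because
\[
(\xi-v_s)g^*_s(\xi)=\int_\xi^V(g^*+\gamma^*Jg^*)_s .
\]
Pass to a subsequence along which $\gamma^*$ converges and $g^*\to\nu$ weakly on $S\times[0,V]$.

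Use test functions with $\varphi_s(0)=0$ for $s\leq5$, and with $\varphi_s=(1-p_s)\varphi_6+p_s\varphi_M$ for $6<s<M$. The large weights then drop out of $\langle\varphi,Jg^*\rangle$. In the limit we obtain the stationary equation for the reduced chain. In particular $(N_6,N_M)$ is a nonzero, nonnegative eigenvector of that chain. By the Perron--Frobenius theorem $\gamma^*\to1$ and $N_M(\nu)>0$, so we may renormalize as stated. For $s\leq4$ we get $\cB_s\nu_s=0$, whence $\nu_s=0$. The remaining equations are
\begin{gather*}
((V-\xi)\nu_M)'=q\nu_6-\nu_M,\qquad(\xi\nu_6)'=2q\nu_6-2\nu_M\quad\text{on }\R,\\
((1+\xi)^2\nu_5)'=-(1+q)(1+\xi)\nu_6\quad\text{on }(0,\infty).
\end{gather*}
Integration from the right gives \eqref{eq:nu}, and shows that $\nu_M$ has no atom at $0$.

\step2 Modify the tagged grain by suppressing all jumps out of the classes $s\leq5$. The region $\xi\leq M$ is invariant. In this region the modified grain vanishes within time $\log(1+M)$ of entering those classes. So it coincides with the true grain with probability $1-o(1)$. The entrance time converges in law to that of the reduced chain, whose tail is $O(e^{-\sigma})$. Therefore, for either grain and every $R$,
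\[
\limsup\ \sup_{s,\ \xi\leq M}\prob_{s,\xi}(\zeta>R)\leq Ce^{-R}.
\]
Taking $R$ large and using the Markov property, we obtain (U1) for any fixed $\mu_0$, with a uniform constant. Let $\tilde\Psi_z$ be defined by \eqref{eq:chi} for the modified grain. It follows that $\Psi_z-\tilde\Psi_z\to0$, uniformly for $\xi\leq M$ and locally uniformly for $\re z>0$.

\step3 The lifetime of the modified grain is determined by $\xi+\int_0^\zeta e^\sigma v_{s_\sigma}d\sigma=0$. Thus $e^\zeta v_{s_\zeta}\partial_\xi\zeta=-1$, and
\[
\partial_\xi\tilde\Psi_z(s,\xi)=-\tilde\E_{s,\xi}e^{-z\zeta},\qquad\tilde\Psi_z(s,0)=0\quad(s\leq5).
\]
For $s=5$ we have $e^\zeta=1+\xi$, which proves the last assertion of the lemma. Next, $\langle\Psi_z,g^*\rangle=P(g^*)/z=0$. By step 2, the bound on $\gamma^*Jg^*=-\cB g^*$, and \eqref{eq:weak},
\[
\chi(z)=-\langle\tilde\Psi_z,\cB g^*\rangle+o(1)=\big\langle(v-\xi)\,\tilde\E_{s,\xi}e^{-z\zeta},g^*\big\rangle+o(1).
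\]
For $s\in\{5,6,M\}$ the variable $e^\zeta-\xi\geq1$ does not depend on $\xi$, and it converges in law to its counterpart for the reduced chain. So the expectations converge uniformly in $\xi$, and \eqref{eq:chibar} follows from \eqref{eq:nu}.
\end{proof}

\subsection{The gain of the feedback loop}
\begin{lemma}\label{lem:gain}
Let $\bar\chi$ be any limit obtained in Lemma~\ref{lem:reduce}, and let $m$ be given by \eqref{eq:m}. As $M\to\infty$,
\begin{equation}\label{eq:asym}
\frac{z\bar\chi(z)}V=V^{-z}m(z)-1+o(1),
\end{equation}
uniformly for $|z|\leq1$ and $0<\re z\leq1/2$. Consequently there is $M_0(\beta)$ such that, for $M\geq M_0$, every such $\bar\chi$ has an isolated zero with positive real part.
\end{lemma}
\begin{proof}
{\em 1.\/} From \eqref{eq:nu} we have $0\leq j\leq1$, so $G_6\leq2\log(V/\xi)$. Also,
\[
\Big(\frac{G_M}{V-\xi}\Big)'=\frac{qG_6}{(V-\xi)^2}.
\]
Hence $0\leq G_M-(1-\xi/V)\leq q\int_0^VG_6(y)(V-y)^{-1}dy\leq Cq$. It follows that
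\[
j=1-\frac\xi V,\qquad(1+\xi)\nu_5=\frac{V(1-\xi/V)^2}{1+\xi},
\]
up to errors whose $L^1$ norm is $O(\log^2V+qV\log V)=o(V)$.

\step2 Write $\xi=Vy$. With probability $1-O(q)$ the reduced chain makes no jump $6\to M$. On this event, a grain starting in class $6$ has $e^\zeta=\xi+Y'$, where $\log Y'$ is its holding time. A grain starting in class $M$ has $e^\zeta=\xi+V(Y-1)+YY'$, where $\prob(Y>a)=a^{-2}$ for $a\geq1$. Thus $e^\zeta/V$ converges in law to $y$ and to $y+Y-1$, respectively. By dominated convergence, the first integral in \eqref{eq:chibar}, divided by $V$, is
\[
V^{-z}\Big(I(z)-\frac2{1-z}+\frac2{2-z}\Big)+o(1),\qquad I(z)=\int_0^1\!\!\int_1^\infty\frac{2u}{a^3}(a-u)^{-z}\,da\,du .
\]
The substitution $u=ra$ and Euler's beta integral give
\[
zI(z)=2\int_0^1r(1-r)^{-z}(1-r^z)\,dr=\frac2{(1-z)(2-z)}-(1+z)\frac{\pi z}{\sin\pi z}.
\]
In the second integral of \eqref{eq:chibar}, write $(1-y)^2=1+y(y-2)$. After division by $V$ this integral becomes
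\[
\frac{1-V^{-z}}z+V^{-z}\Big(\frac1{2-z}-\frac2{1-z}\Big)+o(1).
\]
Subtracting, we get $z\bar\chi/V=V^{-z}\big(zI(z)+2/(2-z)\big)-1+o(1)$. This is \eqref{eq:asym}.

\step3 By \eqref{eq:gain}, we can fix $\omega\in(0,1/2)$ with $|m(i\omega)|>1$. Put $z=i\omega+z'/\log V$. Any sequence $V\to\infty$ has a subsequence along which $V^{-i\omega}$ tends to some $e^{i\theta}$. Along it, \eqref{eq:asym} converges to
\[
e^{i\theta}m(i\omega)e^{-z'}-1,
\]
locally uniformly in $\re z'>0$. This function has simple zeros on the line $\re z'=\log|m(i\omega)|>0$. Hurwitz's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}
Let $M\geq M_0$. We claim that for some $\delta>0$ every profile is unstable whenever
\[
w_s<\delta\ \ (s\leq5),\qquad w_s>\frac1\delta\ \ (6<s<M),\qquad|w_6-\bar w_6|+|w_M-\bar w_M|<\delta .
\]
Otherwise there is a sequence as in Lemma~\ref{lem:reduce} in which no profile is unstable. By Lemma~\ref{lem:gain}, its limit $\bar\chi$ has an isolated zero $\bar z$ with $\re\bar z>0$. By Hurwitz's theorem, the functions $\chi$ have zeros $z_0\to\bar z$. Fix $0<\mu_0<\min(1,\re\bar z)$. Lemma~\ref{lem:reduce} shows that (U1) and (U3) eventually hold as well, a contradiction.

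For these weights, (a) follows from Lemmas~\ref{lem:linear} and~\ref{lem:exist}, and (b) from Proposition~\ref{prop:criterion}.

To prove (c), surround each profile by the open ball with the radius given in Proposition~\ref{prop:criterion}. Since $X$ is separable, countably many of these balls cover all profiles. The data for which $g(\sigma)$ converges in $X$ to a profile therefore lie in a countable union of nowhere dense sets. The data that are not positive a.e.\ also form a meagre set. Indeed, the condition that $f^0_s$ vanish on a subset of $(0,k)$ of measure at least $1/k$ defines a closed set with empty interior. By Proposition~\ref{prop:strong}, these two meagre sets contain all data that exhibit dynamic scaling. \qed

\section{Dynamic scaling for pure thinning}\label{sec:thin}
From now on $\beta=0$. We treat the kinetic equation and the particle system together, with total area normalized to one.

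\subsection{Histories}
In internal time, the class $s(\tau)$ of a grain is a pure death chain, which we continue after the grain has vanished. A {\em history\/} consists of an initial area $x$ and the times $\tau_M\leq\dots\leq\tau_3$ at which the chain leaves each class. We put $\tau_s=0$ for $s$ above the initial class. At physical time $t$ the area is $Z(t)_+$, where
\begin{equation}\label{eq:Z}
Z(t)=x+\sum_{s=3}^M\min\{t(\tau_s),t\}-4t .
\end{equation}
Indeed, $Z$ is concave, so it remains negative once it has crossed zero. The key feature of \eqref{eq:Z} is that it is increasing in the function $t(\cdot)$. We also note that
\begin{equation}\label{eq:Zbounds}
Z(t)\leq x+V\min\{t(\tau_7),t\},\qquad Z(t)\leq x+(V+1)t(\tau_6)-t .
\end{equation}

For the kinetic equation, let $\Pi$ be the distribution of histories started from $f^0$. For the particle system, give the $n$ grains independent histories and let $\Pi$ be their empirical measure. Advance the common internal time only at a deletion, and only until Euler's formula is restored. Since the holding times are exponential, this reproduces the selection rule. It is the continuous-time embedding of an urn, as in \cite{AK}. In both cases
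\begin{equation}\label{eq:laws}
\int Z(t)_+\,d\Pi=1,\qquad\int_{\{Z(t(\tau))>0\}}v_{s(\tau)}\,d\Pi\geq0,
\end{equation}
for all $t$, and all $\tau$ with $t(\tau)<\infty$. The inequality follows from Euler's formula at time $t(\tau)$, at which the clock has reached at least $\tau$.

Multiply the weights by a constant so that $\min_{s\geq7}w_s=1$, and let $s_*\geq7$ be the smallest class attaining the minimum. Define a $\sigma$-finite measure $\Pi_*$ on exit times $(u_s)$ as follows. We set $u_s=-\infty$ for $s>s_*$. The time $u_{s_*}$ has density proportional to $e^{-u}$ on $\R$. The later holding times are independent and exponential, with rates $w_s$. Since $w_s>1$ for $7\leq s<s_*$, we can normalize so that $\Pi_*(u_7>u)=e^{-u}$. Let $s(0)$ be the class at time $0$, write $v=v_{s(0)}$, and define
\begin{equation}\label{eq:rhostar}
\begin{gathered}
Z_*=v+\sum_{u_s<0}e^{u_s},\qquad a_*=\int(Z_*)_+\,d\Pi_*,\\
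\int\varphi\,d\rho_*=\frac1{a_*}\int_{\{Z_*>0\}}\varphi(s(0),Z_*)\,Z_*\,d\Pi_* .
\end{gathered}
\end{equation}

Let $\bar\Pi$ be the expectation of $\Pi$, so that $\bar\Pi=\Pi$ in the kinetic case. Put $Q(\tau)=\bar\Pi(\tau_7>\tau)$. Let $\mm_\tau$ be the image of the measure
\[
\frac{\one_{\tau_6>\tau}}{Q(\min\{\tau,\tau_7\})}\,\Pi
\]
under the map $u_s=\tau_s-\tau$, and define $\bar\mm_\tau$ in the same way from $\bar\Pi$. We regard these as measures on the compact space $[-\infty,\infty]^{M-2}$. Finally, let $\mm_*=\one_{u_6>0}\,e^{\min\{0,u_7\}}\Pi_*$. Its mass is $1+1/w_6$. Together with the analogue of \eqref{eq:Zbounds}, this shows that $a_*<\infty$.

\begin{lemma}\label{lem:mean}
As $\tau\to\infty$, $Q(\tau+u)/Q(\tau)\to e^{-u}$ and $\bar\mm_\tau\to\mm_*$ weakly. The convergence is uniform over initial class fractions for which the fraction of $M$-gons is bounded below.
\end{lemma}
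\begin{proof}
For a chain started in a class $s\geq s_*$, the time $\tau_{s_*}$ is a sum of independent exponentials with smallest rate one. Its density is asymptotic to $c\tau^je^{-\tau}$, where the integer $j\geq0$ is largest for $s=M$. Given $\tau_{s_*}=\tau$, the last of these holding times tends to infinity in probability. The later holding times are independent of the earlier ones. Chains started below $s_*$ contribute $o(e^{-\tau})$ to $Q$.

By dominated convergence, the shift of $\bar\Pi/Q(\tau)$ converges to $\Pi_*$ on each set $\{u_7>-R\}$. Since $-Q'\leq w_7Q$, the complement has $\bar\mm_\tau$-mass at most $Ce^{-w_6R}$. Uniformity holds because there are finitely many initial classes.
\end{proof}

\subsection{A comparison principle for the internal clock}
Consider a sequence of systems indexed by $k$. Each is either the given kinetic solution, or a realization of the particle system. We suppress the index where possible.

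\begin{proposition}\label{prop:compare}
Let $\bar\tau_k\to\infty$. Suppose $\mm_j\to\mm_*$ whenever $k\to\infty$ and $j\to\infty$ through integers $j\leq\bar\tau_k$. Then $a_*Q(\tau)t(\tau)\to1$ whenever $k,\tau\to\infty$ with $\tau\leq\bar\tau_k-1$. Moreover, $\rho_t\to\rho_*$ whenever $k,t\to\infty$ with $a_*tQ(\bar\tau_k-2)\leq1$.
\end{proposition}
\begin{proof}
Call a sequence of pairs $(k,\tau)$ admissible if $k,\tau\to\infty$ and $\tau\leq\bar\tau_k$. Along such a sequence $\mm_\tau\to\mm_*$, because $\mm_\tau$ is obtained from $\mm_{\lfloor\tau\rfloor}$ by a shift and a bounded, a.e.\ continuous reweighting. The limit does not charge $u_7=-\infty$. In particular, $\Pi(\tau_6>\tau)\to0$. By uniform integrability, the initial areas of any set of histories with vanishing mass are negligible.

\step1 We show that $Q(\tau)t(\tau)$ stays between positive constants. Grains with $\tau_7>\tau$ grow at least at unit speed until time $t(\tau)$. Hence $Q(\tau)t(\tau)\leq1+o(1)$. By monotonicity, for large $k$,
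\begin{equation}\label{eq:upper}
t(\tau)\leq C/Q(\tau),\qquad0\leq\tau\leq\bar\tau_k .
\end{equation}
Suppose that $Q(\tau)t(\tau)\to0$ along an admissible sequence. By \eqref{eq:laws}, the survivors with $s(\tau)\neq6$ have mass $O(Q(\tau))$, so their area tends to zero. By \eqref{eq:Zbounds} and \eqref{eq:upper}, the hexagons have area at most
\[
o(1)+C\int_{\{u_7\leq0\}}\min\{1,t(\tau)Q(\tau+u_7)\}\,d\mm_\tau\longrightarrow0 .
\]
This contradicts \eqref{eq:laws}. Let $K_->0$ be the smallest limit of $Q(\tau)t(\tau)$ along admissible sequences. It is attained, by a diagonal argument.

\step2 By Helly's theorem, every admissible sequence has a subsequence along which
\[
Q(\tau)t(\tau)\to K,\qquad Q(\tau)t(\tau+u)\to\theta(u)\quad(u<0).
\]
Here $K\geq K_-$ and $K_-e^u\leq\theta(u)\leq e^u$. Put $\theta(-\infty)=0$, and $\theta(u)=\infty$ for $u\geq0$. We claim that
\begin{equation}\label{eq:area}
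\int Z_\theta(T)_+\,d\Pi_*=1\quad(0<T\leq K),\qquad Z_\theta(T)=\sum_s\min\{\theta(u_s),T\}-4T .
\end{equation}
For $T<K$, apply \eqref{eq:laws} at time $T/Q(\tau)$. By the second bound in \eqref{eq:Zbounds}, the histories with $\tau_6\leq\tau-R$ contribute $o(1)$ if $R$ is large. For the other histories we may drop $x$, and write the integral with respect to $\mm_{\tau-R}$. The integrand is then bounded, by \eqref{eq:Zbounds} and \eqref{eq:upper}. It converges, along every convergent sequence of arguments, at each point where $u_7$ is finite and the finite $u_s$ are continuity points of $\theta$. This proves \eqref{eq:area} for $T<K$. The case $T=K$ follows by dominated convergence.

\step3 For the clock $u\mapsto Ke^u$ on all of $\R$, the integral in \eqref{eq:area} equals $Ka_*$ for every $T>0$. This is because a shift multiplies $\Pi_*$ by an exponential factor. Integrate the identity $\partial_TZ_+=(\partial_TZ)\one_{Z>0}$ with respect to $T$ and $\Pi_*$, and use the same scaling. Since $\int v_+\,d\Pi_*<\infty$, we obtain
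\begin{equation}\label{eq:eulerstar}
\int_{\{Z_*>0\}}v_-\,d\Pi_*=\int v_+\,d\Pi_* .
\end{equation}

Now take a sequence with $K=K_-$. Divide the inequality in \eqref{eq:laws} by $Q(\tau)$. By lower semic continuity of the measure of open sets under weak convergence,
\[
\int_{\{Z_\theta(K)>0\}}v_-\,d\Pi_*\leq\int v_+\,d\Pi_* .
\]
But $\theta(u)\geq Ke^u$, so $Z_\theta(K)\geq KZ_*$. Comparison with \eqref{eq:eulerstar} gives
\begin{equation}\label{eq:null}
\Pi_*\big(s(0)=5,\ Z_*<0<Z_\theta(K)\big)=0 .
\end{equation}
Suppose $\theta(u)>Ke^u$ at a continuity point $u<0$. A pentagon has made $s_*-5\geq2$ jumps. We can therefore choose its jump times so that one of them is $u$ and $Z_*=0$. Nearby histories then violate \eqref{eq:null}. Hence $\theta(u)=K_-e^u$ for $u<0$, and \eqref{eq:area} gives $K_-=1/a_*$.

\step4 For an arbitrary limit $\theta$, we now know that $Z_\theta(1/a_*)\geq Z_*/a_*$. By \eqref{eq:area}, the positive parts of the two sides have the same integral, so they agree a.e. Considering histories with exactly one jump, we get $\theta(u)=e^u/a_*$ for all $u<0$. Applied at $\tau+1$, this is the first assertion.

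For the second, choose $\tau$ so that $a_*tQ(\tau)=1$. Then $t(\tau+u)/t\to e^u$ for $u\leq1$. Repeating step 2 with a bounded continuous test function yields $\rho_t\to\rho_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Lemma~\ref{lem:mean} verifies the hypothesis of Proposition~\ref{prop:compare} for any $\bar\tau_k\to\infty$. Hence $\rho_t\to\rho_*$ and $a_*tQ(\tau(t))\to1$.

When $w_s=s$, we undo the normalization of the weights. Each side of a grain with $s\geq3$ is then removed at unit rate. So $N_6\sim c_6e^{-6\tau}$ and $Q\sim c_7e^{-7\tau}$, where $c_j=\sum_s\binom sjN_s(0)$. Euler's formula gives $N=N_6+O(Q)$. Therefore $N(t)\sim c_6(a_*c_7t)^{-6/7}$.
\end{proof}

\section{Concentration throughout the scaling regime}\label{sec:conc}
\begin{proof}[Proof of Theorem~\ref{thm:conc}]
{\em 1.\/} Metrize $[-\infty,\infty]^{M-2}$, and let $d$ also denote the bounded Lipschitz distance for measures on this space. Given $\veps>0$, there are $\eta>0$ and $\tau_0$ with the following property, for all $n$ and $\bar\tau$. On the event
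\[
\Omega=\{d(\mm_j,\bar\mm_j)\leq\eta\text{ for all integers }0\leq j\leq\bar\tau\},
\]
we have $d(\rho_t^n,\rho_*)\leq\veps$ whenever $1/Q(\tau_0)\leq a_*t\leq1/Q(\bar\tau-2)$. Otherwise we could choose counterexamples with $\eta\to0$ and $\tau_0\to\infty$. By Lemma~\ref{lem:mean}, they would contradict Proposition~\ref{prop:compare}.

Choose $t_\veps\geq\sup_n1/(a_*Q(\tau_0))$, and define $\bar\tau$ by $a_*TQ(\bar\tau-2)=1$.

\step2 Each $\mm_j$ is a sum of $n$ independent measures, each of mass at most $1/(nQ(j))$. Its expected mass is bounded. So its integral against a test function bounded by one has variance at most $C/(nQ(j))$. Apply Bernstein's inequality to the constant function and to a finite net in the unit ball of bounded Lipschitz functions. With constants depending on $\eta$,
\[
\prob(\Omega^c)\leq C\sum_{0\leq j\leq\bar\tau}e^{-cnQ(j)} .
\]
By Lemma~\ref{lem:mean}, $Q(j)\geq c\,2^{\bar\tau-j}/T$. For $T\leq n$ the sum is therefore at most $Ce^{-cn/T}$. For $T>n$ the estimate in (a) is trivial once $K_\veps$ is large. This proves (a).

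\step3 A grain with $s\geq7$ at time $t$ has area greater than $t$. No such grain exists at time $n$, and Euler's formula then leaves only hexagons. The clock stops at the moment $\tau_{\rm end}$ when the last history leaves class $7$. Thus $H_n$ is the number of histories with $s(\tau_{\rm end})\geq6$.

Let $w_s=s$ and $y>0$, and define $\tau$ by $nB_7e^{-7\tau}=y$. The number of histories with $s(\tau)\geq7$ is asymptotically Poisson with mean $y$. Hence $nB_7e^{-7\tau_{\rm end}}\to\mathsf{E}$ in law. The number with $s(\tau)\geq6$ is a sum of independent indicators, with mean asymptotic to
\[
nB_6e^{-6\tau}=B_6B_7^{-6/7}n^{1/7}y^{6/7}.
\]
Its ratio to this quantity tends to one in probability. By monotonicity, the convergence is locally uniform in $y\in(0,\infty)$. Evaluating at $\tau_{\rm end}$ proves (b).
\end{proof}

\end{document}
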